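# Universally Truthful Sponsored Search Auctions with Few Prices: Asymptotically Tight Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Peng, Xu and Yang introduced allowance utilities to model markets in which quasi-linear bidders and value maximizers compete for $k$ ad slots. Suppose that no bidder can contribute more than a $1/\rho$ fraction of the optimal welfare, and let $K=k/\rho$. They gave a uniform-price auction with approximation ratio $O(K^2)$. We determine how far this can be improved by universally truthful mechanisms with nonnegative payments. As $\rho\to\infty$, the best ratio on instances with distinct values is $(1+o(1))\Phi$, where $\Phi\ge1$ solves $\Phi=1+\frac14\ln(K\Phi)$. Tied values add less than $0.54$ to $\Phi$. With ties and positive allowances, the limit for fixed $K\le16/7$ is exactly $1+\sqrt{1-1/K}$. If $r$ prices per click are permitted, the best ratio is $(1+o(1))\ln K/(4r)$ whenever this quantity tends to infinity. Finally, with private allowances, no number of prices guarantees a ratio below $10/9$, even in arbitrarily large markets.

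## 1 Introduction

A sponsored search auction assigns ad slots to advertisers and charges them per click. Some advertisers maximize value minus payment. Others, often bidding through automated tools, maximize value as long as it covers the payment [3]. Lv et al. [2] studied markets containing both kinds and gave a truthful 2-approximation of the welfare.

Xu, Peng, Xu and Yang [1] generalized this setting by giving every bidder an *allowance*, an amount of payment that she does not count as a cost. They obtained ratio $1+\epsilon$ for public allowances and a constant ratio for private ones. They also considered auctions in which all winners pay the same price per click. For large markets, their uniform-price auction guarantees a fraction $\frac38\big(1-\sqrt{1-\rho/(3k)}\big)^2$ of the optimum [1, Theorem 5]. This is a ratio of about $96(k/\rho)^2$. We know of no later improvement and of no lower bound for this problem.

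The cost of having few prices has been studied in other models. Goldberg and Hartline [4] showed that truthful single-price auctions for digital goods cannot be constant-competitive in revenue. Hartline and Roughgarden [5] analyzed lotteries with one or two prices for identical goods. Work on coarse matching [6, 7] shows that two classes recover much of the gain from assortative matching, under assumptions on the distributions. Uniform-price mechanisms for a divisible resource have been analyzed through their equilibria [8]. Here we seek the worst-case welfare of truthful mechanisms with arbitrary values and click-through rates.

### 1.1 Our Contributions

Throughout, mechanisms are universally truthful and make no payments to bidders. Let $K=k/\rho$ and $c=e^3/4$. Let $\Phi(K)$ be the unique root $R\ge1$ of
$$R=1+\tfrac14\ln(KR).$$

- **Uniform price.** On instances with distinct values, the optimal ratio is $(1\pm O(\rho^{-1/6}))\Phi(K)$ for large $\rho$, uniformly in $k$ (Theorem 1). The lower bound holds for every public allowance profile and lets the price depend on all bids in any way. The matching mechanism never reads the allowances.

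- **Tied values.** With ties, the same mechanism attains $\Phi(cK)<\Phi(K)+0.54$ in the limit $\rho\to\infty$. For positive allowances, ties do cause a loss: for fixed $K\in(1,16/7]$ the optimal ratio tends to $1+\sqrt{1-1/K}>\Phi(K)$ (Theorem 2).

- **Multiple prices.** With at most $r$ prices, the optimal ratio is $\Theta(1+L)$ for $L=\ln K/(4r)$, and it is $(1+o(1))L$ as $L\to\infty$ (Theorem 3). This holds for all $\rho\ge1$, with ties, and for public or private allowances. Hence a constant ratio is possible exactly when $r=\Omega(\log K)$.

- **Unrestricted prices.** For private allowances, no mechanism guarantees a ratio below $10/9$, however large $\rho$ is (Theorem 4). The lower bound $5/4$ of [2], quoted in [1], assumes that the mechanism coincides with VCG on quasi-linear bidders and with GSP on value maximizers. Ours needs no such assumption.

For $\rho=k^{2/3}$, the case highlighted in [1], the uniform-price ratio falls from $O(k^{2/3})$ to the optimal $(\frac1{12}+o(1))\ln k$. The table shows rounded ratios in the limit $\rho\to\infty$.

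| $K$ | Guarantee of [1] | Optimum for distinct values | Our guarantee with ties |
|---|---|---|---|
| 2 | 351 | 1.22 | 1.71 |
| 10 | $9.4\cdot10^3$ | 1.71 | 2.17 |
| 100 | $9.6\cdot10^5$ | 2.37 | 2.81 |

The main lower bound combines Myerson's payment argument [9] with Jensen's inequality. The mechanism keeps the sample-then-post format of [1, 10], but uses a small sample, a random arrival order and a different price. Its analysis rests on Aczél's inequality and a standard majorization argument.

### 1.2 Paper Organization

Section 2 fixes the model and notation. Section 3 treats one price, Section 4 treats $r$ prices, and Section 5 removes the restriction on prices. Section 6 lists what remains open.

## 2 Preliminaries

There are $n\ge k$ bidders and $k$ slots with public click-through rates (CTRs) $\alpha_1\ge\dots\ge\alpha_k\ge0$, where $\alpha_1>0$. Each bidder receives at most one slot, and each slot goes to at most one bidder.

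**Allowance utilities.** Bidder $i$ has a value $v_i>0$ per click and an allowance $\gamma_i\in[0,\infty]$. If she receives CTR $x_i$ and pays $p_i\ge0$, her utility is
$$v_ix_i-(p_i-\gamma_i)^+\quad\text{if }p_i\le v_ix_i,\qquad-\infty\quad\text{otherwise.}$$
The welfare is $\mathrm{ALG}=\sum_iv_ix_i$, and its maximum over assignments is $\mathrm{OPT}$.

**Definition 1.** A deterministic mechanism is *truthful* if honest reporting is a dominant strategy and gives nonnegative utility. A randomized mechanism is *truthful* if it is a distribution over truthful deterministic mechanisms. A mechanism is *$r$-price* if, in every outcome, the ratios $p_i/x_i$ with $x_i>0$ take at most $r$ values. For $r=1$ it is *uniform-price*.

**Large markets.** For $1\le\rho\le k$, an instance is *$\rho$-large* if $\mathrm{OPT}\ge\rho\,v_{\max}\alpha_1$. Every instance is 1-large. A mechanism may know $\rho$, but it must be truthful on all profiles. Its *ratio* on a class of instances is the least $R\ge1$ with $\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}/R$ on that class. A lower bound for a public allowance profile also applies to private allowances. All constants hidden in $O(\cdot)$ are absolute.

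The function $R-\frac14\ln R$ increases on $[1,\infty)$. Hence $R\le1+\frac14\ln(KR)$ implies $R\le\Phi(K)$. Its derivative is at least $3/4$ there, so $\Phi(cK)-\Phi(K)\le\frac13\ln c<0.54$.

**Notation.** Let $v_{(j)}$ be the $j$-th highest value, and let $N(z)=|\{i:v_i\ge z\}|$. Define
$$V(m)=\sum_{j\le m}v_{(j)},\qquad A(m)=\sum_{j\le\min\{m,k\}}\alpha_j,$$
and interpolate linearly between integers. Both functions are concave and nondecreasing, and $\mathrm{OPT}=\int_0^\infty A(N(z))\,dz$. For a set $G$ of slots, $A_G$ is defined in the same way from the slots of $G$.

We use Doob's inequality in the following form. If $(Y_s)_{s\ge s_0}$ is a reverse martingale with mean 1, then
$$\mathbb E\sup_{s\ge s_0}(Y_s-1)^2\le4\operatorname{Var}(Y_{s_0}).\tag{1}$$

## 3 Uniform Price

This section proves the following theorem.

**Theorem 1.** *Let $k\ge\rho\ge\rho_0$, where $\rho_0$ is an absolute constant.*

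*(a) There are $n$ and CTRs such that, for every public allowance profile, every truthful uniform-price mechanism has ratio at least $(1-O(\rho^{-1/6}))\Phi(K)$ on $\rho$-large instances with distinct values.*

*(b) There is a truthful uniform-price mechanism that ignores the allowances and has ratio at most $(1+O(\rho^{-1/5}))\Phi(K)$ on $\rho$-large instances with distinct values. On all $\rho$-large instances its ratio is at most $(1+O(\rho^{-1/5}))\Phi(cK)$.*

We start with the negative result, because its hard instance is also the extremal case in the analysis of the mechanism.

### 3.1 Lower Bound

Fix a deterministic truthful mechanism, a bidder, her allowance $\gamma$ and all other reports. Let $x(v)$ and $p(v)$ be her CTR and payment when she bids $v$. By [1, Lemma 1], $x$ is nondecreasing. Put $\tau(y)=\inf\{v>0:x(v)\ge y\}$. We first show that she pays at least Myerson's payment, whatever her allowance.

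**Lemma 1.** *For every $v$, we have $p(v)\ge\int_0^{x(v)}\tau(y)\,dy$.*

*Proof.* We claim that $x(v')<x(v)$ implies
$$p(v)-p(v')\ge v'\,(x(v)-x(v')).\tag{2}$$
If $p(v)>v'x(v)$, this follows from $p(v')\le v'x(v')$. Otherwise a bidder of value $v'$ can afford the outcome of $v$, and truthfulness gives
$$(p(v)-\gamma)^+-(p(v')-\gamma)^+\ge v'(x(v)-x(v'))>0.$$
The map $p\mapsto(p-\gamma)^+$ is nondecreasing and 1-Lipschitz, so (2) follows.

Let $y_0<\dots<y_q=x(v)$ be the values of $x$ up to $x(v)$. For $s<q$ choose a bid $b_s$ with $x(b_s)=y_s$. Summing (2) and using $p(b_0)\ge0$ gives $p(v)\ge\sum_{s=1}^qb_{s-1}(y_s-y_{s-1})$. Let each $b_{s-1}$ tend to $\tau(y_s)$. Since $\tau=0$ on $(0,y_0]$, the sum tends to the stated integral. ∎

We give the hard distribution for general $r$, since Section 4 also needs it. Write $\Lambda(w)=1+\frac14\ln(k/w)$.

**Lemma 2.** *Let $w$ be an integer with $512\le w\le k$, and put $a=w^{-1/3}$. Suppose that $(1-2a)\,w\Lambda(w)\ge\rho$. Then there are $n$ and CTRs such that, for every public allowance profile, every truthful $r$-price mechanism has ratio at least $(1-8a)\Lambda(w)/r$ on $\rho$-large instances with distinct values.*

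*Proof.* Let $g(q)=\min\{q,\sqrt{wq}\}$, let $\alpha_j=g(j)-g(j-1)$, and let $n=kw$. Draw $q_1,\dots,q_n$ independently and uniformly from $(0,n)$, and set
$$v_i=\begin{cases}1-q_i/w^2&\text{if }q_i\le w,\\ \frac12\sqrt{w/q_i}&\text{if }q_i>w.\end{cases}$$
The values are distinct almost surely. Also $v_{\max}\alpha_1\le1$ and $(1-1/w)g'(q_i)\le v_i\le g'(q_i)$.

Let $C(q)=|\{i:q_i\le q\}|$ and $D=\sup_{w\le q\le n}|C(q)/q-1|$. Given the points above $q$, the others are uniform on $(0,q)$, so $C(q)/q$ is a reverse martingale. By (1), $\mathbb E D^2\le4/w$.

For $z\ge0$, let $\nu(z)$ be $w/(4z^2)$ clipped to $[w,n]$. Then
$$N(z)\le C(\nu(z))\le(1+D)\nu(z),\qquad\min\{2z,1\}\le\sqrt{w/\nu(z)}.\tag{3}$$

*The mechanism's welfare.* Define the concave nondecreasing function
$$\psi(z)=\min\{2z,1\}+\sqrt{w/n}.$$
Conditioned on lying in an upward closed set with infimum $\tau$, a value has mean at most $\psi(\tau)$. For $\tau\ge1/2$ this holds because values are at most 1. For $\tau<1/2$ the condition is $q_i\le\nu(\tau)$ up to a null set, so the mean is at most $g(\nu(\tau))/\nu(\tau)=\max\{2\tau,\sqrt{w/n}\}$.

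Fix the mechanism's coins and all values except $v_i$. The sets $\{v:x(v)\ge y\}$ are upward closed, so
$$\mathbb E[v_ix_i]=\int_0^\infty\mathbb E\big[v_i\mathbf 1\{x_i\ge y\}\big]dy\le\mathbb E\int_0^{x_i}\psi(\tau(y))\,dy\le\mathbb E\big[x_i\,\psi(p_i/x_i)\big].$$
The last step uses Jensen's inequality and Lemma 1, and the last term is read as 0 when $x_i=0$.

Now consider the winners who pay a given price $z$ per click. Their values are at least $z$, so their total CTR is at most $\sqrt{wN(z)}$. By (3), this total multiplied by $\min\{2z,1\}$ is at most $w\sqrt{1+D}$. There are at most $r$ prices, and the total CTR of all slots is $\sqrt{wk}$. Since $\mathbb ED\le2/\sqrt w$,
$$\mathbb E[\mathrm{ALG}]\le rw\,\mathbb E\sqrt{1+D}+\sqrt{wk}\sqrt{w/n}\le(1+2a)\,rw.\tag{4}$$

*The optimum.* For $0<z\le1$, almost surely $C(\nu(z))$ of the numbers $g'(q_i)$ are at least $z$. If $D\le a$, concavity of $g$ and Fubini's theorem give
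$$\mathrm{OPT}\ge\Big(1-\frac1w\Big)(1-a)\int_0^1g(\min\{k,\nu(z)\})\,dz\ge(1-2a)\int_0^kg'(q)^2dq=(1-2a)\,w\Lambda(w).$$
In this case the instance is $\rho$-large. By Markov's inequality, $\Pr[D>a]\le4/(wa^2)=4a$. A mechanism with ratio $R$ therefore has
$$\mathbb E[\mathrm{ALG}]\ge(1-4a)(1-2a)\,w\Lambda(w)/R.$$
Comparing with (4) proves the lemma. ∎

*Proof of Theorem 1(a).* Write $\Phi=\Phi(K)$ and $w_*=\rho/\Phi$, so that $\Lambda(w_*)=\Phi$ and $w_*\Lambda(w_*)=\rho$. Put
$$\eta=6\rho^{-1/6},\qquad w_1=\max\{w_*,\sqrt\rho\},\qquad w=\lceil(1+\eta)w_1\rceil.$$
If $w>k$, then $w_1=w_*$ for large $\rho$, and so $K\Phi<1+\eta$. The claim then holds because every ratio is at least 1.

Suppose $w\le k$. On $(0,k]$, the function $f(y)=y\Lambda(y)$ satisfies $yf'(y)/f(y)\ge3/4$. Also $2a\le\eta/3$. For $\eta\le1$ we obtain
$$(1-2a)f(w)\ge(1-\eta/3)(1+\eta)^{3/4}\rho\ge\rho,$$
so Lemma 2 applies. Moreover $\Lambda(w)\ge\Lambda(w_1)-O(\eta)$. If $w_1=w_*$, then $\Lambda(w_1)=\Phi$. Otherwise $\Lambda(w_1)=\Phi-\frac14\ln(\Phi/\sqrt\rho)\ge(1-\rho^{-1/2})\Phi$. In both cases Lemma 2 gives the ratio $(1-O(\eta))\Phi$. ∎

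### 3.2 Optimal Randomized Mechanism

Post a price $z$ per click, and let the $m=N(z)$ bidders who accept it take the slots from the top in random order. The expected welfare is $V(m)A(m)/m$. We therefore define
$$W(z)=\frac{V(N(z))\,A(N(z))}{N(z)},\qquad W=\max_{0<z\le v_{\max}}W(z).$$
The next lemma compares the best such price with the optimum.

**Lemma 3.** *Consider $b$ slots and at least $b$ bidders. Let $0<t\le b$ satisfy $t\le\max\{N(v_{\max}),\,W/(v_{\max}\alpha_1)\}$. If $N$ takes the value $b$, then*
$$\mathrm{OPT}/W\le1+\tfrac14\ln(b/t).$$
*In all cases,*
$$\mathrm{OPT}/W\le\max_{t\le m\le b}\Big(2+\tfrac14\ln\frac mt-\frac mb\Big)\le1+\tfrac14\ln\frac{cb}t.$$
*The maximum equals $2-t/b$ when $t\ge b/4$.*

*Proof.* Let $0=m_0<\dots<m_q=m$ be the values of $N$ that are at most $b$. Let $u$ be the linear interpolation of $\sqrt{VA}$ at these points. A geometric mean of nonnegative concave functions is concave, so $u$ is concave and nondecreasing.

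The bidders ranked in $(m_{\ell-1},m_\ell]$ have equal values. They contribute $\Delta V\,\Delta A/\Delta m$ to the optimum, where $\Delta$ denotes the increment over this interval. By the AM–GM inequality,
$$(V_2-V_1)(A_2-A_1)\le\big(\sqrt{V_2A_2}-\sqrt{V_1A_1}\big)^2$$
for nonnegative numbers, which is the simplest case of Aczél's inequality. Thus the top $m$ bidders contribute at most $\int_0^m(u')^2$.

Suppose $m>0$. The bound $u(y)\le\sqrt{Wy}$ holds at each $m_\ell$, and hence on $[0,m]$ by concavity of the square root. Since $m_1=N(v_{\max})$, the initial slope of $u$ is at most
$$\min\big\{\sqrt{W/m_1},\sqrt{v_{\max}\alpha_1}\big\}\le\sqrt{W/t}.$$
Therefore $u(y)\le h(y):=\min\{y\sqrt{W/t},\sqrt{Wy}\}$.

The function $u'$ is a nonnegative combination of indicators of intervals $[0,y]$. Since $u\le h$ and $u(0)=h(0)=0$, this gives $\int_0^m(u')^2\le\int_0^mu'h'$. By Cauchy–Schwarz,
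$$\int_0^m(u')^2\le\int_0^m(h')^2=\begin{cases}Wm/t&\text{if }m\le t,\\ W\big(1+\frac14\ln(m/t)\big)&\text{if }m\ge t.\end{cases}\tag{5}$$
This also holds for $m=0$. If $m=b$, we are done.

If $m<b$, the bidders ranked $m+1,\dots,b$ share a value $z$ with $N(z)>b$. Then $W\ge zA(b)$, and these bidders contribute
$$z(A(b)-A(m))\le W(1-m/b).$$
The sum of this bound and (5) is nondecreasing for $m\le t$, because $t\le b$. So it is maximized in $[t,b]$. Finally, $\frac14\ln m-m/b$ is concave with its maximum at $m=b/4$, which gives the remaining claims. ∎

The mechanism estimates the best price from a sample. We state it for several groups of slots so that Section 4 can reuse it. **For Theorem 1 there is one group, containing all slots, and $\delta=0$.**

For $0\le\delta\le1/2$, call a sequence of disjoint groups *$\delta$-separated* if every CTR in a later group is at most $\delta$ times every CTR in an earlier group. Put $\theta=1/(1-\delta)$. For a nonincreasing function $M\ge0$ with $M(z)>0$, define
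$$F_G(z;M)=z\,A_G(M(\theta z))+\frac{A_G(M(z))}{M(z)}\int_{\theta z}^\infty M(y)\,dy.$$
When $\delta=0$ and $M=N$, this is $W(z)$ for the slots of $G$. We write $M^H(z)=M(z)\mathbf 1\{z\le H\}$. Thus $N^H$ describes the profile with all values capped at $H$.

> **Algorithm 1: Sampled Price Auction**
>
> **Input:** reports, $\delta$-separated groups, and $\sigma$ with $1/\sigma\in\{4,5,\dots\}$.
>
> 1. Put each bidder in the sample $S$ independently with probability $\sigma$. Let $T$ be the remaining bidders. Let $N_S$ and $N_T$ be the counting functions of the two sets.
> 2. If $|S|<2\sigma^{-3}$, stop. Otherwise let $H$ be the $2\sigma^{-3}$-th highest bid in $S$.
> 3. For each group $G$, choose a price per click $Z_G\in(0,H]$ that maximizes $F_G(\cdot\,;N_S^H/\sigma)$ up to a factor $1-\sigma$.
> 4. Visit $T$ in uniformly random order. Among the unsold slots in the groups whose price is at most her bid, each bidder buys one of highest reported utility, with ties going to the smallest index. If there is no such slot, she gets nothing.

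Sampled bidders get nothing. Every other bidder gets her best option from a menu that her report does not affect. So the mechanism is truthful for private allowances.

For $v\ge Z_G$, the utility $vx-(Z_Gx-\gamma)^+$ is nondecreasing in $x$. Each group is therefore sold from the top down. With a single group, the allowances play no role.

**Lemma 4.** *Suppose $n\ge4\sigma^{-4}$. With probability at least $1-4\sigma$, the sample has two properties. First, $H=v_{(j)}$ for some $j\le4\sigma^{-4}$. Second, over the random order,*
$$\mathbb E[\mathrm{ALG}\mid S]\ge(1-\delta)(1-O(\sigma))\sum_G\sup_{0<z\le H}F_G(z;N^H).$$

*Proof.* We analyze the sample first and the sale second.

*The sample.* Let $X_m$ count the sampled bidders among the $m$ highest, with ties ordered in a fixed way. Averages of i.i.d. variables form a reverse martingale. By (1) and Markov's inequality, with probability at least $1-4\sigma$,
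$$|X_m/(\sigma m)-1|\le\sigma\qquad\text{for all }m\ge\sigma^{-4}.$$
Assume this event. The sampled bidder who defines $H$ then has rank in $(\sigma^{-4},4\sigma^{-4}]$. Consequently, $N_S^H/\sigma$ and $N_T^H$ are both within a factor $1\pm2\sigma$ of $N^H$ everywhere.

If $M/\kappa\le M'\le\kappa M$ for some $\kappa\ge1$, then $A_G(M')\ge A_G(M)/\kappa$ and $A_G(M')/M'\ge A_G(M)/(\kappa M)$, by concavity and monotonicity. Hence $F_G(z;M')\ge\kappa^{-2}F_G(z;M)$. Applying this to the three functions above yields
$$F_G(Z_G;N_T)\ge F_G(Z_G;N_T^H)\ge(1-O(\sigma))\sup_{z\le H}F_G(z;N^H).\tag{6}$$

*The sale.* Say that $i\in T$ *claims* $G$ if she buys from $G$ or has $v_i\ge\theta Z_G$. If she is the $q$-th arrival to claim $G$ and $q\le|G|$, let $x_{iG}$ be the CTR of the $q$-th slot of $G$. Otherwise let $x_{iG}=0$.

We show that $x_i\ge x_{iG}$, assuming $x_{iG}>0$. The $q$-th slot is unsold when she arrives, so the inequality holds if she buys from $G$. If $v_i\ge\theta Z_G$, that slot gives her utility at least $(v_i-Z_G)x_{iG}\ge\delta v_ix_{iG}$. No slot in a later group gives more. She therefore buys from $G$ or an earlier group, and the inequality holds again. By separation,
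$$x_i\ge\max_Gx_{iG}\ge(1-\delta)\sum_Gx_{iG}.\tag{7}$$

Every claimant of $G$ has value at least $Z_G$, and there are at least $N_T(\theta Z_G)$ claimants. Thus
$$\sum_{i\in T}v_ix_{iG}\ge Z_G\,A_G(N_T(\theta Z_G))+\sum_{i\in T}(v_i-\theta Z_G)^+x_{iG}.$$
Take a bidder with $v_i\ge\theta Z_G$. Her position among the claimants is at most her arrival position among the $N_T(Z_G)$ bidders of value at least $Z_G$. The latter position is uniform, so $\mathbb Ex_{iG}\ge A_G(N_T(Z_G))/N_T(Z_G)$. It follows that $\mathbb E\sum_iv_ix_{iG}\ge F_G(Z_G;N_T)$. Together with (6) and (7), this proves the lemma. ∎

Let $\mathrm{OPT}^H$ be the optimum of the capped profile. For a sample as in Lemma 4,
$$\mathrm{OPT}^H\ge\mathrm{OPT}-4\sigma^{-4}v_{\max}\alpha_1.\tag{8}$$

*Proof of Theorem 1(b).* Run Algorithm 1 with one group, $\delta=0$ and $\sigma=1/\lceil\rho^{1/5}\rceil$. For large $\rho$ we have $4\sigma^{-4}\le\rho\le k$. Fix a sample as in Lemma 4. By (8), $\mathrm{OPT}^H\ge(1-O(\sigma))\mathrm{OPT}$. The capped profile is still $\rho$-large, since $\min\{v_i,H\}\ge v_iH/v_{\max}$.

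Let $W$ refer to the capped profile, and put
$$R=\mathrm{OPT}^H/W,\qquad t=W/(H\alpha_1).$$
Then $t\le k$ and $tR\ge\rho$, so $k/t\le KR$. Lemma 3 gives $R\le1+\frac14\ln(cKR)$, and hence $R\le\Phi(cK)$.

If the original values are distinct, then $v_{(k)}\le H$ and $N^H(v_{(k)})=k$. The first bound of Lemma 3 then gives $R\le\Phi(K)$. In both cases the conditional expected welfare is at least $(1-O(\sigma))W$ by Lemma 4. ∎

### 3.3 Tied Values

As observed in [1], a bidder with a positive allowance strictly prefers winning at her full value to losing. A single price therefore cannot ration tied bidders while still serving the higher ones. The next theorem measures the resulting loss.

**Theorem 2.** *Fix $K\in(1,16/7]$, and let $k\to\infty$ with $\rho=k/K$. Suppose the allowances are private, or public and positive. The best ratio of a truthful uniform-price mechanism over all $\rho$-large instances, ties included, tends to $1+\sqrt{1-1/K}$.*

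*Proof.* For the lower bound, fix $y$ with $1-\sqrt{1-1/K}<y<1$. Take $k$ slots of CTR 1 and $n=k^2$ bidders with positive allowances. Independently, each value is 1 (*high*) with probability $q=y/k$, and is $y$ (*low*) otherwise. The number $X$ of high bidders satisfies $\mathbb E|X-yk|\le\sqrt k$. With probability $1-o(1)$, we have $\mathrm{OPT}\ge(y(2-y)-o(1))k>\rho$.

Fix the coins and the other bids. If a bidder wins at a price $p\le y$ when high, she must also win when low. Otherwise, bidding high would give the low type utility $y-(p-\gamma_i)^+>0$. So the expected number of high winners paying at most $y$ is at most $q/(1-q)$ times the expected number of low winners. This is at most $qk/(1-q)=O(1)$.

If the uniform price exceeds $y$, the welfare is at most $X$. Otherwise it is at most $yk$ plus the number of high winners. Hence $\mathbb E[\mathrm{ALG}]\le yk+O(\sqrt k)$, and the ratio is at least $2-y-o(1)$. Now let $y$ decrease to $1-\sqrt{1-1/K}$.

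For the upper bound, take $R$ and $t$ from the proof of Theorem 1(b). Lemma 3 gives
$$\tfrac7{16}k\le\rho\le tR\le t\big(1+\tfrac14\ln(ck/t)\big).$$
The right side increases strictly on $(0,k]$ and equals $7k/16$ at $t=k/4$. So $t\ge k/4$, and Lemma 3 yields $R\le2-t/k\le2-1/(KR)$. This implies $R\le1+\sqrt{1-1/K}$. ∎

At $K=16/7$ the limit is $7/4=\Phi(cK)$, so the constant $c$ in Theorem 1(b) cannot be lowered. With zero allowances, the $(k+1)$-st price auction solves the instance above optimally.

## 4 Multiple Prices

This section shows that $r$ prices divide the ratio by $r$ asymptotically, as long as the ratio stays large.

**Theorem 3.** *Let $1\le\rho\le k$, $r\ge1$ and $L=\ln K/(4r)$. For private allowances, there is a truthful $r$-price mechanism with ratio $L+O(1+L^{4/5})$ on all $\rho$-large instances. Conversely, for suitable $n$ and CTRs and every public allowance profile, every truthful $r$-price mechanism has ratio at least $(1-o(1))L$ on $\rho$-large instances. The term $o(1)$ vanishes as $K\to\infty$, uniformly in $\rho$ and $r$.*

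With several prices, a bidder may pass over her intended slot for a cheaper one, and her choice depends on her private allowance. We limit this effect by leaving wide gaps in CTR between the groups.

### 4.1 Grouping the Slots

Let $\bar L=\max\{L,L_0\}$ for a large absolute constant $L_0$, and put
$$\sigma=1/\lceil\bar L^{1/5}\rceil,\qquad\delta=\bar L^{-2},\qquad P=\frac{\ln(1/\delta)}\sigma,\qquad a_\ell=\sigma\rho\,(K/\sigma)^{\ell/r}\quad(0\le\ell\le r).$$

> **Algorithm 2: Slot Grouping**
>
> 1. Discard the slots with $j\le\sigma\rho$ or $\alpha_j=0$.
> 2. Draw $\xi$ uniformly from $[0,1)$. Discard slot $j$ if $\xi+(\ln\alpha_j)/P$ has fractional part below $\sigma$.
> 3. Form *clusters* of the remaining slots according to the integer part of this number.
> 4. Put a cluster in group $G_\ell$ if its smallest index lies in $(a_{\ell-1},a_\ell]$. Ignore empty groups.

CTRs within a cluster differ by a factor of at most $e^P$. CTRs in different clusters differ by a factor of at least $e^{\sigma P}=1/\delta$, so the groups are $\delta$-separated. A slot that survives Step 1 survives Step 2 with probability $1-\sigma$.

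Write $W_G(z)$ and $W_G$ for $W(z)$ and $W$ computed with $A_G$ in place of $A$.

**Lemma 5.** *For every group $G$ and every value profile, $\sum_{j\in G}v_{(j)}\alpha_j\le Q\,W_G$, where*
$$Q=\frac{\ln(K/\sigma)}{4r}+\frac32+2e\lceil P\rceil\le\bar L+O(\bar L^{1/5}\ln\bar L).$$

*Proof.* Removing slots or capping values cannot increase $W$. Split $G=G_\ell$ into its last cluster and the set $G'$ of its other slots.

Suppose $G'$ is nonempty, with $b$ slots and smallest index $j_1$. All its indices lie in $(a_{\ell-1},a_\ell]$. Cap the values at $v_{(j_1)}$, which leaves $\sum_{j\in G'}v_{(j)}\alpha_j$ unchanged. Apply Lemma 3 to $G'$ with $t=\min\{j_1,b\}$. Since $b/t\le(K/\sigma)^{1/r}$ and $1+\frac14\ln c<\frac32$, the sum over $G'$ is at most $\big(\frac{\ln(K/\sigma)}{4r}+\frac32\big)W_G$.

Divide the last cluster into at most $\lceil P\rceil$ parts, each with CTRs in an interval $[y,ey]$. Consider a part with $b$ slots, and let $m$ be the largest value of $N$ not exceeding $b$. Then $yV(m)\le W_G$. If $m<b$, the bidders ranked $m+1,\dots,b$ share a value $z$ with $N(z)>b$, so $zyb\le W_G$. The part therefore contributes at most $eyV(b)\le2eW_G$. ∎

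### 4.2 Final Mechanism

To cover the few highest bidders, we use a variant of the single-slot auction of [1, Algorithm 2]. Round the bids down to powers of 2, and give slot 1 to the highest rounded bid, breaking ties by index. Charge per click the least power of 2 with which the winner would still win, or 0 if she is alone.

Each bidder wins exactly when her bid is at least a price that she cannot affect. This auction is therefore truthful for all allowances. Its welfare is at least $v_{\max}\alpha_1/2$.

The final mechanism runs this auction with probability $8\sigma^{-4}/(Q+8\sigma^{-4})$. Otherwise it runs Algorithm 1 on the groups of Algorithm 2. It is truthful and uses at most $r$ prices.

*Proof of Theorem 3.* For the lower bound, apply Lemma 2 with $w=\lceil2\rho\ln K\rceil$. Its hypotheses hold once $K$ exceeds an absolute constant. As $K\to\infty$, we have $a\to0$ and $\Lambda(w)\ge\frac14\ln\frac K{3\ln K}$. This gives the ratio $(1-o(1))L$.

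For the upper bound, we show that Algorithm 1 on these groups satisfies
$$\mathbb E[\mathrm{ALG}]\ge\frac{(1-O(\sigma))\,\mathrm{OPT}-4\sigma^{-4}v_{\max}\alpha_1}{Q}.\tag{9}$$
The final mechanism then has ratio at most $(1+O(\sigma))(Q+8\sigma^{-4})\le\bar L+O(\bar L^{4/5})$, as required.

If $n<4\sigma^{-4}$, the right side of (9) is negative. Otherwise fix the groups and a sample in the event of Lemma 4. That event does not depend on the groups. Until the last paragraph of the proof, the values, $N$ and $W_G$ refer to the capped profile.

Put $\beta_G(z)=A_G(N(z))$. Since $\int_z^{\theta z}N\le(\theta-1)zN(z)$, for $z\le H$ we have
$$W_G(z)-F_G(z;N)\le e_G(z):=\theta z\,\beta_G(z)-z\,\beta_G(\theta z).$$
Note that $e_G(z)\ge0$ for all $z>0$.

For $\zeta\in[0,1)$, round all values down to the grid $\Gamma_\zeta=\{e^{\sigma(i+\zeta)}:i\in\mathbb Z\}$, and apply Lemma 5 to the rounded profile. Its best price can be taken on the grid. At a grid point, rounding preserves $N(z)$ and does not increase $W_G(z)$. Hence some $z\in\Gamma_\zeta$ with $z\le H$ has $W_G(z)\ge e^{-\sigma}Q^{-1}\sum_{j\in G}v_{(j)}\alpha_j$. Therefore
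$$\sup_{z\le H}F_G(z;N)\ge\frac{e^{-\sigma}}Q\sum_{j\in G}v_{(j)}\alpha_j-\sum_{z\in\Gamma_\zeta}e_G(z).\tag{10}$$

Averaged over $\zeta$, the last sum equals
$$\frac1\sigma\int_0^\infty e_G(z)\frac{dz}z=\frac{\theta-1/\theta}\sigma\int_0^\infty\beta_G(z)\,dz.$$
The integral on the right is the welfare of giving the slots of $G$ to the highest bidders. Do this for every group, and let each bidder keep only her best slot. The result is feasible, and by separation it retains a $1-\delta$ fraction of the total. So the integrals sum to at most $\mathrm{OPT}/(1-\delta)$. The averaged error terms in (10) thus total $O(\delta/\sigma)\mathrm{OPT}=O(\sigma/Q)\mathrm{OPT}$.

Finally, the slots discarded in Step 1 contribute at most $\sigma\rho\,v_{\max}\alpha_1\le\sigma\,\mathrm{OPT}$. In expectation over $\xi$, the first terms in (10) therefore sum to at least $e^{-\sigma}(1-\sigma)(\mathrm{OPT}^H-\sigma\,\mathrm{OPT})/Q$. Combining this with (8) and Lemma 4 proves (9). ∎

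## 5 Unrestricted Prices in Large Markets

With unrestricted prices and public allowances, ratio $1+\epsilon$ is achievable [1, Theorem 1]. For private allowances, the large-market guarantee of [1, Theorem 4] tends to 48 as $\rho\to\infty$. We show that this limit cannot be reduced to 1.

**Theorem 4.** *For every $\rho\ge1$ and $\epsilon>0$, there are $n$, $k$ and CTRs such that every truthful mechanism for private allowances has ratio at least $10/9-\epsilon$ on $\rho$-large instances.*

The conflict between the two kinds of bidders comes from [2, Theorem 5]. There, agreement with GSP forces the lower slot to be cheap. Here, a crowd of low-value bidders plays that role.

*Proof.* We may assume that $1/\epsilon$ is an integer. Let $n=k=(3+2/\epsilon)m$. There are $m$ *top* slots of CTR 1, and all other slots have CTR $1/2$. Draw the types $(v,\gamma)$ independently from
$$\mathsf U=(6,0),\qquad\mathsf V=(3+\epsilon,\infty),\qquad\mathsf C=(\epsilon,0),$$
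with probabilities $m/n$, $2m/n$ and $2m/(\epsilon n)$. By the law of large numbers, $\mathrm{OPT}/m\to10+\epsilon$ in probability as $m\to\infty$. In particular, the instance is $\rho$-large with probability $1-o(1)$.

Put $\pi_i=v_ix_i-2\cdot\mathbf 1\{x_i=1\}$, so that $\mathrm{ALG}\le2m+\sum_i\pi_i$. Fix the coins and the types of everyone except bidder $i$. Her three possible types give
$$\pi_{\mathsf U}\le4,\qquad\pi_{\mathsf V}\le(3+\epsilon)/2,\qquad\pi_{\mathsf C}\le\epsilon/2.$$

Suppose that type $\mathsf C$ gets a slot and type $\mathsf U$ gets a top slot. By imitating $\mathsf C$, type $\mathsf U$ obtains utility at least $3-\epsilon$. So her top slot costs at most $3+\epsilon$. Type $\mathsf V$ can afford it, and must therefore also get a top slot.

Hence $\pi_{\mathsf C}=0$, or $\pi_{\mathsf U}\le3$, or $\pi_{\mathsf V}=1+\epsilon$. In each case,
$$\pi_{\mathsf U}+2\pi_{\mathsf V}+(2/\epsilon)\pi_{\mathsf C}\le7+2\epsilon.$$
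Thus $\mathbb E\pi_i\le(7+2\epsilon)m/n$ and $\mathbb E[\mathrm{ALG}]\le(9+2\epsilon)m$. Since $(10+\epsilon)/(9+2\epsilon)>10/9-\epsilon$, a large enough $m$ proves the theorem. ∎

## 6 Conclusion

For universally truthful mechanisms in large markets with distinct values, a uniform price costs a factor of asymptotically $\Phi(k/\rho)$ in welfare, whatever the allowances are. With $r$ prices the optimal ratio is $\Theta(1+\ln(k/\rho)/r)$, with leading constant $1/4$ when the ratio is large.

Two constants remain open. With ties and $K>16/7$, we have only placed the limiting uniform-price ratio between $\Phi(K)$ and $\Phi(cK)$. With unrestricted prices and private allowances, we do not know whether $10/9$ is attainable in large markets.
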